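# SIMULTANEOUS ERROR BOUNDS FOR LINEAR RECONSTRUCTION OF SMOOTH FUNCTIONS FROM A FINITE SEQUENCE $\{\mathrm{SGN}(f(t_i)+x_i)\}$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A function $f$ on $[0,1]$, with $|f|\le1$, is observed through the $n$ signs $\operatorname{sgn}(f(t_i)+x_i)$, where the design $\{(t_i,x_i)\}$ is fixed in advance. Karr and Serfling (1981) bound the uniform error of a linear estimator by a discrepancy plus the modulus of continuity of $f$. We extend their bound to moduli of smoothness of every order, with a linear estimator and one sign at each of $n$ equally spaced times. We then determine, up to constant factors, all combinations of worst-case uniform errors that linear estimators can attain from a single design over a compact range of Hölder exponents $\gamma$. One sequence of designs gives the rate $n^{-\gamma/(\gamma+1)}$ for all $\gamma\le1$ and $(\log n/n)^{\gamma/(\gamma+1)}$ for all $\gamma>1$. For linear estimators the logarithm is necessary: under any sequence of designs, the exponents $\gamma>1$ at which the error is of smaller order form a set of measure zero.

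## 1. Introduction

Suppose that a signal $f(t)$, $0\le t\le1$, passes through a hardlimiter, so that only the signs $s_i=\operatorname{sgn}(f(t_i)+x_i)$, $1\le i\le n$, are recorded. The times $t_i$ and the dither values $x_i$ must be chosen beforehand, usually without knowledge of the smoothness of $f$. Afterwards $f$ is estimated by a linear filter, which can be changed at will. We ask what uniform accuracy such a system can deliver for all degrees of smoothness at once.

Masry and Cambanis (1981) and Masry (1981) treated random dither. Wang and Ishwar (2007), also using random dither, obtain the root mean square rate $n^{-\gamma/(2\gamma+1)}$ for Sobolev smoothness $\gamma$. Karr and Serfling (1981) recognized the problem as one of numerical integration. For $|f|\le1$ and the estimator that averages the signs over intervals of lengths $h_j$, their main result (Theorem 3.1) is

$$\|\hat f-f\|_\infty\le 2\max_j D_j+\max_j\omega_1(f;h_j),\tag{1.1}$$

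where $D_j$ is the discrepancy of the dither on the $j$th interval and $\omega_1$ is the modulus of continuity. This gives the rate $n^{-\gamma/(\gamma+1)}$ for Hölder exponents $\gamma\le1$, but it gains nothing from further smoothness.

Deterministic dither has since been used by Cvetković, Daubechies and Logan (2007) for bandlimited signals and by Kumar, Ishwar and Ramchandran (2010) for smooth nonbandlimited ones. In that line of work one interpolates at the points where signal and dither cross, which is a nonlinear operation on the signs. The exponent $\gamma/(\gamma+1)$ is also familiar from boundary estimation; see Korostelev and Tsybakov (1993). For one known $\gamma>1$, the rate $n^{-\gamma/(\gamma+1)}$ follows readily by interpolating crossings, or by sampling repeatedly at a few times. We do not claim that rate by itself as new.

Our first contribution is a dither from which polynomials are recovered exactly by a linear formula. After the formulation in Section 2, it is used in Section 3 to replace $\omega_1$ in (1.1) by a modulus of any order. Interleaving several such dithers gives one design, with equally spaced times, that has the rate $n^{-\gamma/(\gamma+1)}$ for all $\gamma\le1$ and all $\gamma$ in a prescribed countable set. For every other $\gamma$ it has the rate $(\log n/n)^{\gamma/(\gamma+1)}$.

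Our principal contribution is the converse. Section 4 shows that, for linear estimators and $\gamma\ge1$, the sample sizes needed at different dyadic levels of accuracy must be *added*, up to a constant factor. No condition is placed on the design or on the size, sign or support of the weights. Section 5 deduces the characterization of attainable errors and the necessity of the logarithm. Section 6 treats several variables.

The nearest analogue known to us is the logarithmic cost of universal linear approximation of anisotropic multivariate classes; see Temlyakov (2018, §5.4) and Adcock and Gupta (2026). There a single operator of given rank must serve all the classes. Here the estimator may change with $\gamma$, and the cost arises from the design alone, already in one variable.

## 2. Formulation of the problem

We assume $|f|\le1$; any other known bound is handled by scaling. A *design* of size $n\ge1$ is a list $\mathcal D=\{(t_i,x_i),\,1\le i\le n\}$ in $[0,1]\times\mathbb R$. An estimator is *linear* if

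$$\hat f(t)=w_0(t)+\sum_{i=1}^n w_i(t)s_i,\tag{2.1}$$

with real functions $w_i$ not depending on $f$.

For $\gamma>0$ and $m=\lceil\gamma\rceil-1$, let $H^\gamma$ consist of the $f$ with $|f|\le1$ and $|f^{(m)}(s)-f^{(m)}(t)|\le|s-t|^{\gamma-m}$. Our object of study is

$$e(\mathcal D,\gamma)=\inf_{\hat f\ \mathrm{linear}}\ \sup_{f\in H^\gamma}\|\hat f-f\|_\infty .\tag{2.2}$$

The modulus $\omega_r(f;h)$ is the supremum of the absolute $r$th differences of $f$ with step at most $h$. For $f\in H^\gamma$ and $r\ge\gamma$,

$$\omega_r(f;h)\le2^rh^\gamma .\tag{2.3}$$

The *discrepancy* of $u_1,\dots,u_K\in[-1,1]$ is $\sup_{|v|\le1}|K^{-1}\#\{k:u_k\le v\}-(1+v)/2|$. The letters $c,C$ denote positive constants that may change from line to line.

We now describe the estimator of order $r\ge1$. Let $T(\cos\theta)=\cos q\theta$ be the Chebyshev polynomial of degree $q=2r-1$, and put

$$G(\tau,u)=\frac{T(u)-T(\tau)}{u-\tau}\,\operatorname{sgn}T'(u).$$

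The quotient is a polynomial in $(\tau,u)$. Divide $[0,1]$ into intervals $I_1,\dots,I_J$ of lengths $h_j$, and let $\tau_j$ be the increasing affine map of the closure of $I_j$ onto $[-1,1]$. For $1\le k\le K_j$ take times $t_{jk}\in I_j$ and numbers $u_{jk}\in[-1,1]$, and set

$$x_{jk}=-2T(u_{jk}),\qquad s_{jk}=\operatorname{sgn}(f(t_{jk})+x_{jk}).\tag{2.4}$$

The estimator is

$$\hat f(t)=\frac2{K_j}\sum_{k=1}^{K_j}G(\tau_j(t),u_{jk})\,(s_{jk}-\operatorname{sgn}x_{jk}),\qquad t\in I_j.\tag{2.5}$$

The mismatch between times and dither is measured by $\eta_j=\frac12h_j\max_k|u_{jk}-\tau_j(t_{jk})|$. Always $\eta_j\le h_j$, and the choice $u_{jk}=\tau_j(t_{jk})$ makes $\eta_j=0$.

## 3. Approximation in $L^\infty$

The following theorem extends (1.1).

**THEOREM 3.1.** *Let $|f|\le1$, let $\hat f$ be given by (2.4) and (2.5), and let $D_j$ be the discrepancy of $u_{j1},\dots,u_{jK_j}$. Then*

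$$\|\hat f-f\|_\infty\le C_r\max_{1\le j\le J}\{D_j+\omega_r(f;h_j)+\omega_1(f;\eta_j)\},\tag{3.1}$$

*where $C_r$ depends only on $r$.*

For $r=1$ this is (1.1), up to a constant factor and the amplitude of the dither. The proof rests on an exact inversion formula. The formula is a polynomial relative of recovery from sine wave crossings (Bar-David (1974)) and of the demodulation of pulse width modulated signals (Song and Sarwate (2003)).

**LEMMA 3.1.** *Let $p$ be a polynomial of degree less than $r$ with $|p|\le1$ on $[-1,1]$. Then*

$$p(\tau)=\int_{-1}^1G(\tau,u)\,[\operatorname{sgn}(p(u)-2T(u))+\operatorname{sgn}T(u)]\,du.\tag{3.2}$$

*Moreover, for $0\le E\le\frac12$ the set $\{u\in[-1,1]:|p(u)-2T(u)|\le E\}$ consists of at most $q$ intervals, of total length at most $4E$.*

PROOF. For $0\le\lambda\le1$ the polynomial $P_\lambda=2T-\lambda p$ has degree $q$ and alternates in sign at the $q+1$ extremal points of $T$ in $[-1,1]$. Its roots $\xi_i(\lambda)$ are therefore simple, and one lies in each interval of monotonicity of $T$. Inside the $i$th such interval,

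$$\operatorname{sgn}T'(u)\operatorname{sgn}(-P_\lambda(u))=\operatorname{sgn}(\xi_i(\lambda)-u).$$

Write $g(u)=(T(u)-T(\tau))/(u-\tau)$. Since $d\xi_i/d\lambda=p(\xi_i)/P_\lambda'(\xi_i)$, the integral in (3.2) equals

$$2\sum_i\int_{\xi_i(0)}^{\xi_i(1)}g(u)\,du=\int_0^1\sum_i\frac{2g(\xi_i)p(\xi_i)}{P_\lambda'(\xi_i)}\,d\lambda .$$

The inner sum is the sum of all residues of

$$\frac{2g(u)p(u)}{P_\lambda(u)}=\frac{p(u)}{u-\tau}+\frac{p(u)(\lambda p(u)-2T(\tau))}{(u-\tau)P_\lambda(u)}.$$

The last term is $O(|u|^{-2})$ at infinity, because $2(r-1)=q-1$. Integration over a large circle shows that the sum is $p(\tau)$, which proves (3.2).

Next let $\Phi(\theta)=2\cos q\theta-p(\cos\theta)$, $0\le\theta\le\pi$. If $|\Phi|\le\frac12$ then $|\cos q\theta|\le\frac34$, and the latter condition defines $q$ intervals. By Bernstein's inequality the derivative of $p(\cos\theta)$ is at most $r-1<q/2$ in modulus. Hence $|\Phi'|\ge q/2$ on each of these intervals, and within each the set $\{|\Phi|\le E\}$ is an interval of length at most $4E/q$. The map $\theta\mapsto\cos\theta$ does not increase lengths. //

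PROOF OF THEOREM 3.1. Fix $j$. By the theorem of Whitney (1959) there is a polynomial $p_0$ of degree less than $r$ with $|f-p_0\circ\tau_j|\le E_0$ on the closure of $I_j$, where $E_0\le C_r\omega_r(f;h_j)$. Put $p=p_0/(1+E_0)$. Then $|p|\le1$ on $[-1,1]$ and $|f-p\circ\tau_j|\le2E_0$, so that

$$|f(t_{jk})-p(u_{jk})|\le E:=2E_0+\omega_1(f;\eta_j).$$

Thus $s_{jk}=\operatorname{sgn}(p(u_{jk})-2T(u_{jk}))$ unless $|p(u_{jk})-2T(u_{jk})|\le E$. By Lemma 3.1 the proportion of exceptional $k$ is at most $2E+2qD_j$; for $E>\frac12$ this bound is trivial. Since $G$ is bounded, replacing every $s_{jk}$ by the sign just displayed changes (2.5) by at most $C_r(E+D_j)$.

The resulting expression is a quadrature sum for (3.2). Koksma's inequality (Kuipers and Niederreiter (1974)) bounds the difference between the sample mean and the mean of a function by its variation times the discrepancy. The integrand of (3.2) has variation at most $C_r$, since it is a polynomial with bounded coefficients times a bounded step function with at most $3q$ discontinuities. The sum is therefore within $C_rD_j$ of $p(\tau_j(t))$, and (3.1) follows. //

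Many estimators can be served by one dither sequence.

**THEOREM 3.2.** *Let $t_i=(i-1)/n$. Let $(r_\nu,J_\nu,K_\nu)$ be triples of positive integers with $\sum_\nu J_\nu K_\nu\le n/4$. There are $x_1,\dots,x_n$, and linear estimators $\hat f_\nu$ and $\tilde f_J$, such that whenever $|f|\le1$,*

$$\|\hat f_\nu-f\|_\infty\le C_{r_\nu}\{1/K_\nu+\omega_{r_\nu}(f;1/J_\nu)\}\quad\text{for every }\nu,\tag{3.3}$$

$$\|\tilde f_J-f\|_\infty\le C\{J/n+\omega_1(f;1/J)\}\quad\text{for every integer }1\le J\le n/2.\tag{3.4}$$

PROOF. Let $M_\nu$ be the largest power of 2 not exceeding $n/(J_\nu K_\nu)$, so that $\sum1/M_\nu\le\frac12$. As in the construction of Kraft (1949), choose disjoint residue classes of odd integers, one modulo each $M_\nu$, in order of increasing modulus. This is possible because at each step the unused odd integers form a nonempty union of classes modulo $M_\nu$.

For the indices in class $\nu$, use (2.4) with order $r_\nu$, with $J_\nu$ equal intervals closed on the left, and with $u_{jk}=\tau_j(t_{jk})$. Each interval contains at least $K_\nu$ of these times. They are all the terms of an arithmetic progression that fall in the interval, so $D_j\le2/K_\nu$. Theorem 3.1 gives (3.3).

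For $i=2m$ use order 1 and $u=2v_m-1$. Here $v_m$ is the van der Corput sequence, obtained by reflecting the binary digits of $m$ in the binary point. Given $J$, let $K$ be the largest power of 2 not exceeding $n/(2J)$. Each of $J$ equal intervals contains the times of $K$ consecutive values of $m$. The corresponding $v_m$ lie one in each dyadic interval of length $1/K$. Using only these times gives $D_j\le1/K\le4J/n$, and hence (3.4). //

**COROLLARY 3.1.** *Given $\gamma_1,\gamma_2,\ldots>1$, there are designs $\mathcal D_n$ of size $n$, with equally spaced times, such that as $n\to\infty$*

$$e(\mathcal D_n,\gamma)=O(n^{-\gamma/(\gamma+1)})\quad\text{for }\gamma\in(0,1]\cup\{\gamma_1,\gamma_2,\dots\},\tag{3.5}$$

$$e(\mathcal D_n,\gamma)=O((\log n/n)^{\gamma/(\gamma+1)})\quad\text{for every }\gamma>1.\tag{3.6}$$

*The implied constants may depend on $\gamma$.*

PROOF. Put $n_\nu=2^{-\nu-3}n$ and $n_r'=2^{-r-2}n/\log_2n$. Use the triples

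$$\big(\lceil\gamma_\nu\rceil,\lfloor n_\nu^{1/(\gamma_\nu+1)}\rfloor,\lfloor n_\nu^{\gamma_\nu/(\gamma_\nu+1)}\rfloor\big),\quad\nu\ge1,$$

$$\big(r,2^k,\lfloor2^{-k}n_r'\rfloor\big),\quad r\ge2,\ 1\le k\le\log_2n,$$

omitting those with a zero entry. Each family contributes at most $n/8$ to $\sum JK$. By (2.3), the first family and (3.4) give (3.5). For (3.6), take $r=\lceil\gamma\rceil$ and $2^k$ of order $(n/\log n)^{1/(\gamma+1)}$ in the second family. //

For $f\in H^2$, for example, one can have the rate $n^{-2/3}$, where (1.1) gives $n^{-1/2}$.

## 4. A lower bound for arbitrary designs

In (3.4) the same observations serve every $J$, whereas in (3.3) each $\nu$ has observations of its own. We now show that the resulting cost cannot be avoided.

Fix a smooth $\psi$ that vanishes outside $(-\frac12,\frac12)$ and satisfies $0\le\psi\le1=\psi(0)$. Given $J$, let $I_j$ be the $J$ equal subintervals of $[0,1]$, let $c_j$ be their midpoints, and put $\psi_j(t)=\psi(J(t-c_j))$. Let $\Omega=(-\frac34,\frac34)\times(-\frac18,\frac18)$. We say that a design *resolves* $(\epsilon,J)$ if some linear estimator has uniform error at most $\epsilon$ on all the functions

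$$a+bt\quad((a,b)\in\Omega),\qquad a+4\epsilon\psi_j(t)\quad(|a|\le\tfrac18,\ 1\le j\le J).\tag{4.1}$$

**THEOREM 4.1.** *Let $\mathcal K$ be a set of nonnegative integers. If a design of size $n$ resolves $(2^{-k},J_k)$ for each $k\in\mathcal K$, where $1\le J_k\le2^k$, then*

$$\sum_{k\in\mathcal K}2^kJ_k\le Cn,\tag{4.2}$$

*where $C$ depends only on $\psi$.*

The idea is to join the design points in a tree. Resolving $(\epsilon,J)$ turns out to require, in a weighted sense, about $J/\epsilon$ edges of length near $\epsilon$. The tree has fewer than $n$ edges in all.

Two lemmas are needed. The first combines a hierarchy of nets (see Har-Peled and Mendel (2006)) with the familiar rule of merging the smaller set into the larger.

**LEMMA 4.1.** *Any nonempty set of at most $n$ points in a Euclidean space can be made into a tree, with root $z_*$, parent map $z\mapsto z^+$ and scales $\delta(z)>0$, $\delta(z_*)=\infty$, such that*

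$$|z-z^+|<\delta(z)\le\delta(z^+),\qquad |z-z'|\ge\tfrac12\min\{\delta(z),\delta(z')\}\quad(z\ne z'),\tag{4.3}$$

$$\sum_{z\ne z_*}m(z)^{3/4}\le4n.\tag{4.4}$$

*Here $m(z)$ is the number of descendants of $z$, including $z$ itself.*

PROOF. Begin with all points active and with an integer $l$ for which they are $2^l$-separated. To pass from $l$ to $l+1$, examine the active points in decreasing order of their current numbers of descendants. Retain a point if it is at distance at least $2^{l+1}$ from all points already retained. Otherwise make it a child of a retained point at distance less than $2^{l+1}$, give it scale $2^{l+1}$, and deactivate it. Stop when one point remains. The points active at stage $l$ are $2^l$-separated, which gives (4.3).

Each tree is attached to one at least as large. Fix $s\ge1$, and consider the sum of $\min(\text{size},s)$ over the current trees. It starts at most $n$ and never increases. It falls by $s$ whenever a point with $m(z)\ge s$ is attached. So at most $n/s$ nonroot points have $m(z)\ge s$, and the sum in (4.4) is at most $n(1+\int_1^\infty v^{-4/3}dv)=4n$. //

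The second lemma builds localized functions from half-planes. Averaging over lines, with vanishing moments to obtain near orthogonality, is the mechanism behind the discrepancy bounds of Alexander (1990) and Chazelle, Matoušek and Sharir (1995). Here only lines of small slope are available.

Fix $\chi\in C_c^\infty(-\frac18,\frac18)$ with $\int\chi=1$. Fix also a function $\kappa$ with $\kappa(0)=1$ that is the 18th derivative of a function in $C_c^\infty(-1,1)$. For $z=(t_z,y_z)\in[0,1]\times[-\frac12,\frac12]$ and $0<\rho\le\frac18$, define

$$g_{z,\rho}(a,b)=-\frac{\chi(b)}\rho\,\kappa'\Big(\frac{a+bt_z-y_z}\rho\Big),\qquad \phi_{z,\rho}(t,y)=\iint 1\{y<a+bt\}\,g_{z,\rho}(a,b)\,da\,db .$$

**LEMMA 4.2.** *The function $g_{z,\rho}$ vanishes outside $\Omega$ and is orthogonal to all affine functions of $(a,b)$. Further, $\phi_{z,\rho}(z)=1$ and*

$$|\phi_{z,\rho}(\zeta)|+\rho|\nabla\phi_{z,\rho}(\zeta)|\le C(1+|\zeta-z|/\rho)^{-18}.\tag{4.5}$$

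*If $z$ ranges over a $\rho$-separated set, then for all real $v_z$,*

$$\Big\|\sum_zv_zg_{z,\rho}\Big\|_2^2\le C\rho^{-1}\sum_zv_z^2.\tag{4.6}$$

PROOF. The first assertion follows from the supports of $\chi$ and $\kappa$ and from $\int\kappa'(u)\,du=\int u\kappa'(u)\,du=0$. For $\alpha,\beta\in C_c^\infty(\mathbb R)$ we have

$$\Big|\int\alpha(b)\beta^{(18)}(Y-bX)\,db\Big|\le C(1+|X|+|Y|)^{-18}.\tag{4.7}$$

Indeed, the integral is bounded, it vanishes unless $|Y|\le C(1+|X|)$, and for $|X|\ge1$ one may integrate by parts 18 times.

Integration in $a$ gives $\phi_{z,\rho}(\zeta)=\int\chi(b)\kappa(Y-bX)\,db$, where $(X,Y)=(\zeta-z)/\rho$. Thus $\phi_{z,\rho}(z)=1$, and (4.7) gives (4.5).

Likewise the inner product of $g_{z,\rho}$ and $g_{\zeta,\rho}$ is $\rho^{-1}\int\chi(b)^2\tilde\kappa(Y-bX)\,db$, where $\tilde\kappa$ is the autocorrelation of $\kappa'$. Inequality (4.7) applies to this integral too. By separation the absolute row sums of the Gram matrix are at most $C/\rho$, which gives (4.6). //

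PROOF OF THEOREM 4.1. Let $\epsilon_0\le1/32$ be a small constant, chosen at the end. The terms of (4.2) with $4^k<n$ or $2^{-k}>\epsilon_0$ total at most $Cn$, because $2^kJ_k\le4^k$. Fix one of the remaining pairs $(\epsilon,J)=(2^{-k},J_k)$, so that

$$n\le\epsilon^{-2},\qquad J\le1/\epsilon,\qquad\epsilon\le\epsilon_0.$$

*Step 1 (The weights).* Let $P$ be the set of distinct points $(t,y)=(t_i,-x_i)$ that lie on some line $y=a+bt$ with $(a,b)\in\Omega$. Any other design point has $|y|\ge\frac34$ and gives the same sign for all the functions (4.1). By (2.1) there are therefore constants $b_j$ and signed measures $\mu_j$ on $P$ such that

$$\big|b_j+\mu_j\{(t,y):y<f(t)\}-f(c_j)\big|\le\epsilon\tag{4.8}$$

for every $f$ in (4.1) whose graph misses $P$. We write $\mu(F)$ for $\int F\,d\mu$.

Each $z\in P$ lies on a line from $\Omega$ that contains no other point of $P$. Moving this line slightly up and down in (4.8) shows that

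$$|\mu_j\{z\}|\le2\epsilon.\tag{4.9}$$

*Step 2 (The tree).* Let $P_0=\{(t,y)\in P:|y|\le\frac12\}$. This set is nonempty, since the constants $\pm\frac14$ must be distinguished. Apply Lemma 4.1 to $P_0$. The tree does not depend on $k$. Put

$$Q=Q(\epsilon)=1+\sum_{z\ne z_*}m(z)^{3/4}\min\{\delta(z)/\epsilon,\ \epsilon/\delta(z)\}^{1/4}.$$

We shall prove that

$$J/\epsilon\le CQ(\epsilon).\tag{4.10}$$

This suffices. For small $\epsilon_0$ it implies $J/\epsilon\le2C(Q(\epsilon)-1)$, and $\sum_k(Q(2^{-k})-1)\le Cn$ by (4.4) and summation of geometric series.

Let $R\ge2$ be an absolute constant, chosen in Step 4. Call $z\in P_0$ *long* if $\delta(z)\ge R\epsilon$, *short* if $\delta(z)\le\epsilon/m(z)$, and *medium* otherwise. The set $L$ of long points contains the root, is closed under taking parents, and is $(R\epsilon/2)$-separated. The definition of $Q$ gives

$$\sum_{\rm short}m(z)\delta(z)\le\epsilon Q,\qquad\sum_{\rm medium}m(z)^{1/2}\le R^{1/4}Q,\qquad\#\{z\in L:\delta(z)\le s\}\le(s/\epsilon)^{1/4}Q.\tag{4.11}$$

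For the first inequality use $m\delta/\epsilon\le(m\delta/\epsilon)^{1/4}$. For the second use $\min(\delta/\epsilon,\epsilon/\delta)\ge1/(Rm)$.

Let $W_j(z)$ be the $\mu_j$-measure of the set of descendants of $z$. By (4.9), $|W_j(z)|\le2\epsilon m(z)$. Telescoping along the tree gives

$$\int_{P_0}F\,d\mu_j=\mu_j(P_0)F(z_*)+\sum_{z\ne z_*}W_j(z)\,(F(z)-F(z^+)).\tag{4.12}$$

The root term and the terms with $z$ long define a signed measure $\lambda_j$ supported on $L$.

*Step 3 (Comparison of $\mu_j$ with $\lambda_j$).* Let $Z$ consist of the medium points and their parents. Write $\langle\zeta\rangle=1+|\zeta|/\epsilon$, and define

$$V(\zeta)=\min\Big\{1,\ \min_{z\ \rm medium}\frac{\min(\langle\zeta-z\rangle,\langle\zeta-z^+\rangle)^4}{m(z)}\Big\},$$

$$V_j(\zeta)=V(\zeta)\,\big(1+\epsilon^{-1}\operatorname{dist}(\zeta,\ I_j\times[-\tfrac14,\tfrac14])\big)^{-2}.$$

The triangle inequality and $1/J\ge\epsilon$ give

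$$V_j(z)\le V_j(\zeta)\langle\zeta-z\rangle^6,\qquad\sum_jV_j\le CV\le C.\tag{4.13}$$

Suppose that functions $F_1,\dots,F_J$ satisfy

(a) $|F_j|\le CV_j$ on $Z$;

(b) $\sum_j|F_j(\zeta)-F_j(\zeta')|\le C|\zeta-\zeta'|/\epsilon$ for all $\zeta,\zeta'$;

(c) $|F_j|\le C\epsilon^2$ on $P\setminus P_0$.

Then

$$\sum_j|\mu_j(F_j)-\lambda_j(F_j)|\le C\epsilon(Q+J).\tag{4.14}$$

To see this, use (4.12) and sum over $j$. A medium $z$ contributes at most $C\epsilon$, by (a) and (4.13), because $V\le1/m(z)$ at both $z$ and $z^+$. A short $z$ contributes at most $Cm(z)\delta(z)$, by (b). The set $P\setminus P_0$ contributes at most $CJn\epsilon^3\le CJ\epsilon$, by (c) and (4.9). Now apply (4.11).

*Step 4 (Test functions).* For $z\in L$, let $l(z)$ be the largest integer $l\ge1$ such that

$$4^l\epsilon\le\min\{\tfrac18,\ \operatorname{dist}(z,\ Z\cup(L\setminus\{z\}))\},$$

and let $l(z)=0$ if there is none. The open discs $B_z$ with centers $z$ and radii $4^{l(z)}\epsilon/2\le1/16$ are disjoint. Put $\rho_z=2^{l(z)}\epsilon$ and $\phi_z=\phi_{z,\rho_z}$. Outside $B_z$ we have $(1+|\zeta-z|/\rho_z)^2\ge\langle\zeta-z\rangle/2$. Hence (4.5) yields

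$$|\phi_z(\zeta)|+\epsilon|\nabla\phi_z(\zeta)|\le C\langle\zeta-z\rangle^{-9},\quad\text{unless }l(z)\ge1\text{ and }\zeta\in B_z.\tag{4.15}$$

In the exceptional case the left side is still at most $C$. Each $\zeta$ is exceptional for at most one $z$, and no point of $Z\cup(L\setminus\{z\})$ is exceptional for $z$. Define

$$F_j=\sum_{z\in L}V_j(z)\operatorname{sgn}(\lambda_j\{z\})\,\phi_z.$$

By (4.13) and (4.15), each nonexceptional term of $F_j(\zeta)$ is at most $CV_j(\zeta)\langle\zeta-z\rangle^{-3}$ in modulus. The separation of $L$ gives

$$\sum_{z\in L}\langle\zeta-z\rangle^{-3}\le C\quad\text{for all }\zeta,\qquad\sum_{z\in L\setminus\{\zeta\}}\langle\zeta-z\rangle^{-3}\le CR^{-3}\quad\text{for }\zeta\in L.$$

None of the constants in this step so far depends on $R$. We may therefore fix $R$ so large that, at each $\zeta\in L$, the terms with $z\ne\zeta$ total at most $V_j(\zeta)/2$ in modulus. Since $\phi_\zeta(\zeta)=1$, it follows that

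$$\Lambda:=\sum_j\sum_{z\in L}V_j(z)|\lambda_j\{z\}|\le2\sum_j\lambda_j(F_j).\tag{4.16}$$

The same bounds prove (a). They also give $\sum_j|\nabla F_j|\le C\sum_z|\nabla\phi_z|\le C/\epsilon$, which proves (b). If $\zeta\in P\setminus P_0$, then $V_j(\zeta)\le C\epsilon^2$. A point $z$ for which this $\zeta$ is exceptional has $|y_z|\ge7/16$, so $V_j(z)\le C\epsilon^2$ as well. This proves (c), and (4.14) holds for these $F_j$.

*Step 5 (An upper bound for $\Lambda$).* The number $n_l$ of points of $L$ with $l(z)=l$ satisfies

$$n_l\le C2^{l/2}Q.\tag{4.17}$$

Indeed, put $s=4^{l+1}\epsilon$. Every nonroot point has $\delta(z)\le2|z-z_*|<3$. So if $s>\frac18$, then (4.11) gives $\#L\le C(s/\epsilon)^{1/4}Q$, as required.

If $s\le\frac18$, each point counted by $n_l$ is at distance less than $s$ from $Z$ or from another long point. Those with $\delta(z)\le2s$ are counted by (4.11). By (4.3) the others are $s$-separated, and each is within $s$ of a point of $Z$ or of a long point of scale at most $2s$. A disc of radius $s$ contains at most nine of them, and $\#Z\le CQ$. Another use of (4.11) completes the proof of (4.17).

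Let $g$ be a linear combination of the $g_{z,\rho}$, and let $F$ be the same combination of the $\phi_{z,\rho}$. Since $g$ is orthogonal to affine functions,

$$\mu_j(F)=\iint_\Omega\big[b_j+\mu_j\{y<a+bt\}-(a+bc_j)\big]\,g(a,b)\,da\,db .$$

Thus $|\mu_j(F)|\le\epsilon\|g\|_2$, by (4.8) and $|\Omega|<1$. Apply this to the part of $F_j$ belonging to each level $l$. By (4.6), the Cauchy–Schwarz inequality in $j$, (4.13) and (4.17),

$$\sum_j|\mu_j(F_j)|\le C\sum_l\sum_j\Big(\epsilon2^{-l}\sum_{l(z)=l}V_j(z)^2\Big)^{1/2}\le C\sum_l(\epsilon J2^{-l}n_l)^{1/2}\le C(\epsilon JQ)^{1/2}.$$

Together with (4.14) and (4.16), this gives

$$\Lambda\le C\{(\epsilon JQ)^{1/2}+\epsilon Q+\epsilon J\}.\tag{4.18}$$

*Step 6 (A lower bound for $\Lambda$).* Let $A_j$ be the set of $a\in[-\frac18,\frac18]$ such that $V=1$ throughout $I_j\times[a,a+4\epsilon]$. The set $\{V<1\}$ is covered by discs of radius $\epsilon m(z)^{1/4}$, two for each medium $z$. Such a disc meets at most $4m(z)^{1/4}$ of the strips $I_j\times\mathbb R$. In each strip it excludes values of $a$ of measure at most $6\epsilon m(z)^{1/4}$. By (4.11),

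$$\sum_j|A_j|\ge J/4-C\epsilon Q.\tag{4.19}$$

Define

$$\Psi_j(t,y)=\frac1{4\epsilon}\int_{A_j}1\{a\le y<a+4\epsilon\psi_j(t)\}\,da.$$

Apply (4.8) to the functions $a+4\epsilon\psi_j$ and $a$, and subtract. For almost every $a\in A_j$, the set in braces is seen to have $\mu_j$-measure at least $2\epsilon$. Hence $\mu_j(\Psi_j)\ge|A_j|/2$.

We have $0\le\Psi_j\le1$, and $V_j=1$ wherever $\Psi_j\ne0$. Therefore $\Psi_j\le V_j$, and $\Psi_j$ vanishes on $P\setminus P_0$. Each $\Psi_j$ has Lipschitz constant at most $C(1/\epsilon+J)\le C/\epsilon$, and at any point at most one of them is nonzero. So the $\Psi_j$ satisfy (a), (b) and (c). By (4.14) and (4.19),

$$J/8-C\epsilon Q\le\sum_j\mu_j(\Psi_j)\le\Lambda+C\epsilon(Q+J).$$

With (4.18) this gives $J\le C\{(\epsilon JQ)^{1/2}+\epsilon Q+\epsilon J\}$, where $C$ does not depend on $\epsilon_0$. For small enough $\epsilon_0$ we conclude that $J\le C\epsilon Q$, which is (4.10). //

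## 5. The attainable rates of convergence

Let $0<\alpha<1<\beta$, and suppose that a target error $\sigma(\gamma)\in(0,1]$ is prescribed for each $\gamma$ in a nonempty set $S\subset[\alpha,\beta]$. Put $N(\gamma)=\sigma(\gamma)^{-1-1/\gamma}$. This is the order of the sample size that the target for $\gamma$ requires by itself. Define

$$S_k=\{\gamma\in S:\gamma\ge1,\ 2^{-k-1}<\sigma(\gamma)\le2^{-k}\},\qquad N_k=\sup_{\gamma\in S_k}N(\gamma),\qquad N_*=\sup_{\gamma\in S,\ \gamma<1}N(\gamma),$$

where an empty supremum is zero, and let

$$\mathcal N(\sigma)=N_*+\sum_{k\ge0}N_k.\tag{5.1}$$

**THEOREM 5.1.** *There is a constant $C$, depending only on $\alpha$ and $\beta$, with the following properties.*

*(i) If $n\ge C\mathcal N(\sigma)$, some design $\mathcal D$ of size $n$, with equally spaced times, has $e(\mathcal D,\gamma)\le\sigma(\gamma)$ for all $\gamma\in S$.*

*(ii) If any design $\mathcal D$ of size $n$ has $e(\mathcal D,\gamma)\le\sigma(\gamma)$ for all $\gamma\in S$, then $n\ge\mathcal N(\sigma)/C$.*

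For the term $N_*$ we need the standard lower bound for a single class. Note that for $\gamma\le\beta$ the Hölder constant of order $\gamma$ of $\psi_j$ is at most $C_\beta J^\gamma$.

**LEMMA 5.1.** *For $0<\gamma\le\beta$, any estimator, linear or not, based on a design of size $n$ has worst-case uniform error at least $c_\beta n^{-\gamma/(\gamma+1)}$ on $H^\gamma$.*

PROOF. Let $J=\lceil n^{1/(\gamma+1)}\rceil$ and $\theta=cJ^{-\gamma}$, with $c=\min(\frac12,1/C_\beta)$. More than $n$ of the rectangles $I_j\times(l\theta,(l+1)\theta)$, $l=0,1,\dots$, lie in $[0,1]^2$. The interior of one of them contains no point $(t_i,-x_i)$. For this rectangle put $a=(l+\frac14)\theta$. The functions $a$ and $a+\theta\psi_j/2$ belong to $H^\gamma$ and produce the same signs, so one of them is estimated with error at least $\theta/4$. //

PROOF OF THEOREM 5.1. (i) Let $A\ge2$ be an integer. For each nonempty $S_k$, use in Theorem 3.2 the triple

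$$r=\lceil\beta\rceil,\qquad J_k=\lceil A2^{-k}N_k\rceil,\qquad K_k=A2^k.$$

Since $N_k\ge2^k$, we have $J_kK_k\le2A^2N_k$. The triples are thus admissible when $n\ge8A^2\mathcal N(\sigma)$. For $\gamma\in S_k$ we have $J_k\ge A\sigma(\gamma)^{-1/\gamma}$ and $1/K_k\le2\sigma(\gamma)/A$. By (2.3) and (3.3) the error on $H^\gamma$ is at most $C_\beta\sigma(\gamma)/A$.

For $\gamma<1$ use (3.4) with $J=\lceil(A/\sigma(\gamma))^{1/\gamma}\rceil$. If $n\ge2A^{1+1/\alpha}N_*$, then $J/n\le\sigma(\gamma)/A\le\frac12$, and the error is at most $C\sigma(\gamma)/A$. A large enough $A$ proves (i).

(ii) Lemma 5.1 gives $N_*\le Cn$. For each nonempty $S_k$ choose $\gamma\in S_k$ with $N(\gamma)\ge N_k/2$, and put

$$\epsilon=2^{1-k},\qquad J=\lfloor c\,\epsilon^{-1/\gamma}\rfloor,$$

where $c=c(\beta)\le1$ is small. Suppose that $k\ge k_0$, for a suitable $k_0=k_0(\beta)$. Then $1\le J\le1/\epsilon$ and $J/\epsilon\ge cN_k/64$, and all the functions (4.1) belong to $H^\gamma$. Since $e(\mathcal D,\gamma)<\epsilon$, the design resolves $(\epsilon,J)$. Theorem 4.1 now gives $\sum_{k\ge k_0}N_k\le Cn$. For $k<k_0$ use $N_k\le4^{k+1}$. //

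**COROLLARY 5.1.** *For $\beta>1$, every design $\mathcal D$ of size $n\ge2$ satisfies*

$$\int_1^\beta e(\mathcal D,\gamma)^{-1-1/\gamma}\,d\gamma\le C_\beta\,\frac n{\log n}.\tag{5.2}$$

*Consequently, for any designs $\mathcal D_n$ of size $n$, and for almost every $\gamma>1$,*

$$\limsup_{n\to\infty}\ (n/\log n)^{\gamma/(\gamma+1)}\,e(\mathcal D_n,\gamma)>0.\tag{5.3}$$

PROOF. Take $S=[1,\beta]$ and $\sigma(\gamma)=e(\mathcal D,\gamma)\in(0,1]$. This function is measurable, since the classes $H^\gamma$ are nested between consecutive integers. If $S_k$ is nonempty and $\gamma_k=\inf S_k$, then for $\gamma\in S_k$

$$N(\gamma)\le4\cdot2^{k(1+1/\gamma)}\le4N_k\,2^{-k(\gamma-\gamma_k)/\beta^2}.$$

Hence $\int_{S_k}N\le C_\beta N_k/k$ for $k\ge1$. By Theorem 5.1(ii), the sets with $k>\frac14\log_2n$ contribute at most $C_\beta n/\log n$. On the other sets $N\le4\sqrt n$. This proves (5.2).

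By Fatou's lemma, $\liminf_n(\log n/n)\,e(\mathcal D_n,\gamma)^{-1-1/\gamma}$ is finite for almost every $\gamma\in[1,\beta]$. Since $\beta$ is arbitrary, (5.3) follows. //

Thus the power of the logarithm in (3.6) is exact. By (3.5), an exceptional set of exponents must be allowed in (5.3). By Lemma 5.1, the rate (3.5) cannot be improved even by nonlinear estimators.

## 6. Complements

The characterization for $\gamma\ge1$ carries over to functions on $[0,1]^d$, provided that the sites $t_i$ may be chosen freely and repeated. Define $H^\gamma$ by imposing the Hölder condition on all partial derivatives of order $\lceil\gamma\rceil-1$, and put $N(\gamma)=\sigma(\gamma)^{-1-d/\gamma}$.

**THEOREM 6.1.** *For $S\subset[1,\beta]$, Theorem 5.1 holds on $[0,1]^d$, without the requirement of equal spacing in (i), and with $C$ depending only on $\beta$ and $d$.*

PROOF. For (i), let $J_k=\lceil A(2^{-k}N_k)^{1/d}\rceil$ for each nonempty $S_k$, and divide the domain into $J_k^d$ equal cubes. Place in each cube a scaled copy of a fixed tensor grid of $\lceil\beta\rceil^d$ nodes. At each node use $A2^k$ equally spaced dither values in $[-1,1]$. The mean of the signs gives $f$ at that node within $C2^{-k}/A$. Tensor interpolation then gives error at most $C(2^{-k}/A+J_k^{-\gamma})$, which is at most $\sigma(\gamma)$ for $\gamma\in S_k$ if $A$ is large. The total number of observations is at most $C\sum N_k$.

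For (ii), repeat Section 4 in $\mathbb R^{d+1}$, with $J^d$ cubes $I_j$ and the affine functions $a+b\cdot t$, $|a|<\frac34$, $\|b\|_1<\frac18$. The following changes are needed.

- In Lemma 4.2 replace 18 by $8d+10$, and integrate by parts in the direction of the largest coordinate of $X$.
- Assume $n\le\epsilon^{-d-1}$, and replace $\epsilon^2$ by $\epsilon^{d+1}$ in (c).
- In $V$ and $V_j$ replace the exponents 4 and 2 by $2d+2$ and $d+1$. The exponents 6, 9 and 3 in Steps 3 and 4 become $3d+3$, $4d+5$ and $d+2$, so the packing sums still converge.
- In Step 6 the balls have radius $\epsilon m^{1/(2d+2)}$. Each meets at most $Cm^{d/(2d+2)}$ of the sets $I_j\times\mathbb R$, and so again excludes total measure at most $C\epsilon m^{1/2}$.

The quantity $Q$ is unchanged, and the packing and diameter constants now depend on $d$. The result is $J^d/\epsilon\le CQ$, and hence $\sum2^kJ_k^d\le Cn$. The proof of Theorem 5.1(ii) then applies, since $J^d/\epsilon\ge cN_k$. //

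Two limits of the lower bounds should be noted. First, they concern the worst case over $f$. They apply to every realization of a random design, but they do not address the expected error at a fixed $f$. Second, Theorem 4.1 and its consequences use linearity. For unrestricted estimators, removing the logarithm leads to the problem of piercing all thin tubes of a given area with few points. That problem is akin to the Danzer–Rogers question (see Solomon and Weiss (2016)) and is not settled here.
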